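# A short proof of the central limit theorem for spectral embedding in the weighted stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives an elementary proof that the spectral embedding of a weighted stochastic block model is asymptotically a Gaussian mixture. Instead of comparing sample and population eigenvectors, we compare the embedding with the least squares regression of the data matrix on the true latent positions. The two differ by a linear change of coordinates and a single residual, which satisfies a one-line fixed-point equation. The probabilistic input is the classical limit theory of independent sums, three moment bounds and the exchangeability of the nodes. The proof covers any signature and any rank of the block mean matrix. It requires only that the weights have finite variance, the hypothesis under which the theorem was first stated, whereas the published proof assumes exponential tails.

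## 1 Introduction

Spectral embedding represents the nodes of a graph as points, using the leading eigenvectors of its adjacency matrix, and is the first step of spectral clustering (Von Luxburg, 2007). For unweighted graphs of low expected rank, these points have asymptotically Gaussian errors (Athreya et al., 2016; Tang and Priebe, 2018; Rubin-Delanchy et al., 2022). Gallagher et al. (2019, Theorem 1) stated the corresponding result for the weighted stochastic block model, asking only that the block means and variances exist. That version of their paper does not include a proof. A later version (Gallagher et al., 2024) proves the result for a wider class of models, under an additional exponential tail condition.

The established proofs, reviewed by Agterberg and Cape (2023), compare the eigendecomposition of the data matrix with that of its expectation. Typically, a concentration inequality and the Davis–Kahan theorem show that the eigenspaces are close. A Procrustes rotation then matches their bases, and must be shown to commute approximately with the eigenvalues. Several remainders are left, which are bounded in Frobenius norm (Tang and Priebe, 2018), through a matrix series (Cape et al., 2019), or by leaving out one node at a time (Xie, 2024). Negative eigenvalues call for further work. Recent extensions continue to use this framework (Park and Hao, 2026).

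This paper presents a proof in which the expected matrix is never diagonalised. Regressing the data matrix on the true latent positions gives an estimate whose error is a sum of independent terms. Regressing its best low-rank approximation instead gives a linear transformation of the spectral embedding. We show that the difference is negligible by one identity, and correct the transformation to an indefinite orthogonal one by a binomial series.

Several ingredients are borrowed. The closest earlier argument is that of Tang and Priebe (2018), who obtain the same leading term for unweighted graphs with non-negative-definite expectation. The use of exchangeability to pass from the Frobenius norm to a single row is taken from their Appendix B.1. Approximating eigenvectors by one multiplication with the data matrix is central to Cape et al. (2019) and Abbe et al. (2020), and alignment by a data-dependent invertible matrix is customary in factor analysis (Bai, 2003). Our contribution is the reduction in Lemmas 1 and 2, which replaces the eigenvector perturbation analysis and needs only a very crude bound on the noise.

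## 2 Spectral embedding in the weighted stochastic block model

### 2.1 The weighted stochastic block model

**Definition 1** (Weighted stochastic block model). Let the labels $z_1,\dots,z_n\in\{1,\dots,K\}$ be independent, with $\mathbb P(z_i=k)=\pi_k$. A symmetric matrix $W\in\mathbb R^{n\times n}$ follows a weighted stochastic block model if, given the labels,

$$W_{ij}\overset{\text{ind}}{\sim}\mathcal F_{z_i,z_j},\qquad i<j,$$

where $\mathcal F_{k,l}=\mathcal F_{l,k}$ is a fixed distribution with mean $B_{kl}$ and finite variance $C_{kl}$.

Gallagher et al. (2019) leave the diagonal unspecified. We allow each $W_{ii}$, given the labels, to be drawn independently of all other entries from a finite-variance distribution depending only on $z_i$. This covers both a zero diagonal and self-loops.

Suppose $B$ has $p$ positive and $q$ negative eigenvalues, with $d=p+q\ge1$. Write $J=I_{p,q}$ for the diagonal matrix whose first $p$ diagonal entries are $1$ and last $q$ are $-1$, and let

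$$\mathcal O(p,q)=\{Q\in\mathbb R^{d\times d}:QJQ^\top=J\}.$$

Fix any $v_1,\dots,v_K\in\mathbb R^d$ with $v_k^\top Jv_l=B_{kl}$. The latent position of node $i$ is $X_i=v_{z_i}$. With $X=[X_1|\dots|X_n]^\top$, define the noise matrix $E$ by

$$W=XJX^\top+E. \tag{1}$$

The $i$th row of any $n\times d$ matrix is likewise denoted by a subscript $i$ and treated as a column vector. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The symbols $o_{\mathbb P}(1)$ and $O_{\mathbb P}(1)$ denote terms that tend to zero in probability and are bounded in probability, respectively. Throughout, $n>d$.

### 2.2 Spectral embedding

**Definition 2** (Adjacency spectral embedding). Let the diagonal matrix $\hat S$ hold the $d$ eigenvalues of $W$ of largest magnitude, listed in decreasing order of signed value, and let the columns of $\hat U$ be corresponding orthonormal eigenvectors. The embedding, and the associated truncation of $W$, are

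$$\hat X=\hat U|\hat S|^{1/2},\qquad \hat W=\hat U\hat S\hat U^\top.$$

The ordering is the usual one (Rubin-Delanchy et al., 2022), chosen to match the order of the signs in $J$. Any other ordering only permutes the coordinates of the embedding.

### 2.3 Central limit theorem

The following is Theorem 1 of Gallagher et al. (2019).

**Theorem 1** (Adjacency spectral embedding central limit theorem). Let $W$ follow a weighted stochastic block model for which $\Delta=\sum_k\pi_kv_kv_k^\top$ is invertible, and put

$$\Gamma_k=\sum_{l=1}^K\pi_lC_{kl}v_lv_l^\top,\qquad \Sigma_k=J\Delta^{-1}\Gamma_k\Delta^{-1}J.$$

There are random matrices $Q_n\in\mathcal O(p,q)$ such that, for every fixed $m$ and conditional on $z_1,\dots,z_m$, the vectors $n^{1/2}(Q_n\hat X_i-v_{z_i})$, $i\le m$, converge jointly in distribution to independent $\mathrm{Normal}(0,\Sigma_{z_i})$ vectors. That is, with $\Phi$ the normal distribution function,

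$$\mathbb P\left\{\bigcap_{i=1}^m\left\{n^{1/2}(Q_n\hat X_i-v_{z_i})\le x_i\right\}\;\middle|\;z_1,\dots,z_m\right\}\to\prod_{i=1}^m\Phi(x_i;0,\Sigma_{z_i})$$

at every continuity point $(x_1,\dots,x_m)$ of the right-hand side.

**Remark 1.** Every point is a continuity point unless some $\Sigma_{z_i}$ has a zero diagonal entry. The original statement does not mention this degenerate case, but the usual restriction is then necessary. For example, take $K=1$, $W=\mathbf 1\mathbf 1^\top-I$ and $v_1=-1$. For $n\ge3$ we have $Q_n\hat X_1=\pm(1-1/n)^{1/2}>v_1$, so the probability at $x_1=0$ is zero, although $\Phi(0;0,0)=1$.

### 2.4 Example: heavy-tailed weights

Suppose each weight is its block mean plus an independent Student $t$ variable with three degrees of freedom. Then $C_{kl}=3$, and Theorem 1 applies with $\Sigma_k=3J\Delta^{-1}J$. The largest entry of $E$ has order $n^{2/3}$, so the bound $\|E\|=O_{\mathbb P}(n^{1/2}\log^c n)$ behind the usual proofs is false for every $c$. Our argument needs only $\|E\|=o_{\mathbb P}(n)$.

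## 3 Spectral embedding as least squares regression

The proof rests on three lemmas. The first two are deterministic, and hold for any symmetric matrix written in the form (1) with $X$ of rank $d$. All proofs are in the Appendix.

### 3.1 The residual

Define

$$G=(X^\top X)^{-1}J,\qquad Y=XG,\qquad R=(W-\hat W)Y.$$

The rows of $WY$ are the least squares coefficients of the rows of $W$ on the design matrix $XJ$. Since $X^\top Y=J$,

$$WY=X+EY,\qquad \hat WY=X+EY-R. \tag{2}$$

The Gaussian limit will come from $EY$. The first lemma shows that $R$ is of smaller order whenever the noise is small relative to the signal.

**Lemma 1** (Residual bound). If $\varepsilon:=\|E\|\,\|G\|<1/2$, then $\hat W$ is uniquely determined by $W$, and

$$\|R\|_F\le2\varepsilon\|EY\|_F.$$

The reason is the identity $R=(W-\hat W)(R-EY)G$. This is a relative of the residual equation behind the $\sin\Theta$ theorem of Davis and Kahan (1970), but it controls the final remainder directly, without passing through angles between subspaces.

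### 3.2 Indefinite orthogonal alignment

The columns of $\hat WY$ are linear combinations of those of $\hat X$, so (2) already describes a linear transformation of the embedding. The second lemma moves that transformation into $\mathcal O(p,q)$, using the square root correction familiar from the indefinite polar decomposition (Higham, 2003).

**Lemma 2** (Alignment). Let $H=JY^\top(EY-R)$. If $\|H\|\le1/2$, then there are $Q\in\mathcal O(p,q)$ and $T\in\mathbb R^{d\times d}$ such that

$$\hat XQ^\top=(X+EY-R)T,\qquad\|T-I\|\le\|H\|.$$

### 3.3 The size of the noise

**Lemma 3** (Noise bounds). Under the weighted stochastic block model,

$$\|EX\|_F=O_{\mathbb P}(n),\qquad\|X^\top EX\|_F=O_{\mathbb P}(n),\qquad\|E\|=o_{\mathbb P}(n).$$

The first two bounds are second moment calculations. The third uses the standard method of truncation and traces (Bai and Silverstein, 2010), for which the fourth power is enough here.

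As $G$ has order $1/n$, the lemmas give $\|R\|_F=o_{\mathbb P}(1)$ and $\|T-I\|=o_{\mathbb P}(n^{-1/2})$. The rows of $R$ are exchangeable, so any fixed row is $o_{\mathbb P}(n^{-1/2})$. Only $EY$ therefore contributes at the scale of Theorem 1.

**Remark 2.** The most compact earlier argument we know is that of Cape et al. (2019), for unscaled eigenvectors. It uses the Davis–Kahan theorem, a Procrustes rotation, a series in powers of $E$ and two approximate commutation estimates to bound five remainders. It takes concentration of $E$ and its powers as hypotheses, and its limit theorem assumes positive eigenvalues. For a general signature, Gallagher et al. (2024) align in two stages, with a block Procrustes rotation followed by an indefinite transformation. Here Lemmas 1 and 2 replace all of this algebra, and Lemma 3 replaces the concentration bounds. Under their stronger assumptions, those longer arguments also bound the error uniformly over all $n$ nodes, which is not part of Theorem 1 and is not claimed here.

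## 4 Application: general low-rank models

The simplification does not depend on there being finitely many communities. In the weighted generalised random dot product graph (Gallagher et al., 2024), the labels are independent and identically distributed in a general space, and $\mathcal F_{z,z'}$ has mean $\phi(z)^\top J\phi(z')$ and variance $C(z,z')$. Take a zero diagonal and set $X_i=\phi(z_i)$.

**Corollary 1** (General latent positions). Suppose that $\phi$ and $C$ are bounded and that $\Delta=\mathbb E(X_1X_1^\top)$ is invertible. Then Theorem 1 holds with $\Gamma_z=\mathbb E\{C(z,z_1)X_1X_1^\top\}$, in the following sense: for every bounded Lipschitz function of the $m$ scaled errors, its conditional expectation given $z_1,\dots,z_m$ converges in probability to the corresponding Gaussian expectation.

## 5 Conclusion

The central limit theorem for the weighted stochastic block model was reduced to the ordinary central limit theorem for a least squares estimate. The reduction treats positive, negative and repeated eigenvalues alike. It requires only that the noise be of smaller order than the signal, and so establishes the theorem under its original assumption of finite variances.

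## 6 Appendix

We use two textbook facts about matrices (Horn and Johnson, 2012).

- *Weyl's inequality:* the $k$th largest singular value satisfies $|s_k(A)-s_k(A')|\le\|A-A'\|$.
- *Sylvester's law of inertia:* if $A$ is symmetric and $M$ is invertible, then $A$ and $M^\top AM$ have the same numbers of positive and of negative eigenvalues.

### 6.1 Proof of Lemma 1

*Proof.* Put $N=W-\hat W$. The matrix $XJX^\top$ has rank $d$, and its $d$th singular value is at least $s_d(X)^2=\|G\|^{-1}$. By Weyl's inequality and $\varepsilon<1/2$,

$$\|N\|=s_{d+1}(W)\le\|E\|<\|G\|^{-1}-\|E\|\le s_d(W).$$

The retained eigenvalues are thus strictly larger in magnitude than the others, so $\hat W$ is unique.

Since $N$ and $\hat W$ are built from orthogonal sets of eigenvectors, $N\hat W=0$. Multiplying the second equation of (2) by $N$ on the left and $G$ on the right, and using $NXG=R$, gives

$$R=N(R-EY)G.$$

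Hence $\|R\|_F\le\varepsilon(\|R\|_F+\|EY\|_F)$, and the bound follows as $\varepsilon<1/2$. ∎

### 6.2 Proof of Lemma 2

*Proof.* Let $\hat J$ be the diagonal matrix of the signs of the eigenvalues in $\hat S$, counting zero as positive, so that $\hat W=\hat X\hat J\hat X^\top$. Put $M=\hat J\hat X^\top Y$. By (2) and $Y^\top X=J$,

$$\hat XM=\hat WY=X+EY-R,\qquad M^\top\hat JM=Y^\top\hat WY=J(I+H). \tag{3}$$

Define

$$T=(I+H)^{-1/2}=\sum_{k\ge0}\binom{-1/2}{k}H^k.$$

The coefficients with $k\ge1$ have magnitude at most $1/2$, so the series converges and $\|T-I\|\le\frac12\sum_{k\ge1}\|H\|^k\le\|H\|$.

By (3), $JH$ is symmetric, that is, $H^\top J=JH$. The same relation then holds for every power of $H$, so $T^\top J=JT$. Therefore

$$(MT)^\top\hat J(MT)=T^\top J(I+H)T=JT(I+H)T=J.$$

In particular $MT$ is invertible, and by Sylvester's law $\hat J$ has $p$ positive and $q$ negative diagonal entries. The positive ones come first, so $\hat J=J$. Thus $Q=(MT)^\top$ belongs to $\mathcal O(p,q)$, and (3) gives $\hat XQ^\top=(X+EY-R)T$. ∎

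### 6.3 Proof of Lemma 3

*Proof.* Choose constants with $\|X_i\|\le b$ and $\mathbb E(E_{ij}^2)\le\sigma^2$ for all $i,j$. Given the labels, the entries of $E$ are independent up to symmetry, and those off the diagonal are centred. So $E_{ij}E_{kl}$ has conditional mean zero unless $\{i,j\}=\{k,l\}$ or both entries are diagonal. Counting the remaining terms, and using $\mathbb E|E_{ij}E_{kl}|\le\sigma^2$,

$$\mathbb E\|EX\|_F^2=\sum_{i,j,l}\mathbb E\{E_{ij}E_{il}\,X_j^\top X_l\}\le n^2\sigma^2b^2,$$

$$\mathbb E\|X^\top EX\|_F^2=\sum_{i,j,k,l}\mathbb E\{E_{ij}E_{kl}\,(X_i^\top X_k)(X_j^\top X_l)\}\le3n^2\sigma^2b^4.$$

Markov's inequality gives the first two claims.

For the third, put $L=n^{1/8}$. Let $A$ have zero diagonal and, for $i\ne j$, let $A_{ij}$ be $E_{ij}\mathbb 1(|E_{ij}|\le L)$ minus its conditional mean given the labels. Then $E_{ij}-A_{ij}$ is $E_{ij}\mathbb 1(|E_{ij}|>L)$ minus its conditional mean. The law of $E_{12}$ does not depend on $n$, so by dominated convergence

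$$\mathbb E\|E-A\|_F^2\le n\sigma^2+n^2\,\mathbb E\{E_{12}^2\mathbb 1(|E_{12}|>L)\}=o(n^2).$$

If $i\ne k$ and $j\ne l$, the product $A_{ij}A_{jk}A_{kl}A_{li}$ has mean zero: either it contains a diagonal entry, or its four factors are conditionally independent and centred. There are at most $2n^3$ other choices of indices, and $|A_{ij}|\le2L$, so

$$\mathbb E\|A\|^4\le\mathbb E\operatorname{tr}(A^4)\le2n^3(2L)^4=o(n^4).$$

By Markov's inequality, $\|E\|\le\|A\|+\|E-A\|_F=o_{\mathbb P}(n)$. ∎

### 6.4 Proof of Theorem 1

*Proof.* **The leading term.** For $i\le m$, put $\xi_i=n^{-1/2}\sum_{j=1}^nE_{ij}X_j$. Conditional on $z_1,\dots,z_m$, the vectors

$$(E_{1j}X_j,\dots,E_{mj}X_j)\in\mathbb R^{md},\qquad j>m,$$

are independent and identically distributed. Given also $z_j$, the variables $E_{1j},\dots,E_{mj}$ are independent and centred. These vectors therefore have mean zero and block diagonal covariance, with blocks $\Gamma_{z_1},\dots,\Gamma_{z_m}$. The terms with $j\le m$ contribute $O_{\mathbb P}(n^{-1/2})$ to $\xi_i$. By the multivariate central limit theorem, conditional on $z_1,\dots,z_m$,

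$$(\xi_1,\dots,\xi_m)\overset{d}{\longrightarrow}\bigotimes_{i=1}^m\mathrm{Normal}(0,\Gamma_{z_i}). \tag{4}$$

Averaging over the labels, we also have $\xi_i=O_{\mathbb P}(1)$ unconditionally.

**The remainder.** Here we do not condition. By the law of large numbers, $n^{-1}X^\top X\to\Delta$ in probability. So $X$ has rank $d$ with probability tending to one, and $nG\to\Delta^{-1}J$ in probability (set $G=0$ when $X$ has lower rank). Lemma 3 then gives $\varepsilon=o_{\mathbb P}(1)$ and $\|EY\|_F\le\|EX\|_F\|G\|=O_{\mathbb P}(1)$.

Let $\Omega_n$ be the event that $X$ has rank $d$ and $\varepsilon<1/2$, and redefine $R=0$ outside it. Then $\mathbb P(\Omega_n)\to1$, and $\|R\|_F=o_{\mathbb P}(1)$ by Lemma 1. Since $\|Y\|^2=\|G\|$,

$$\|H\|\le\|G\|^2\|X^\top EX\|_F+\|G\|^{1/2}\|R\|_F=o_{\mathbb P}(n^{-1/2}). \tag{5}$$

For a permutation matrix $\Pi$, the pair $(\Pi X,\Pi W\Pi^\top)$ has the same law as $(X,W)$. This relabelling preserves $\Omega_n$ and, because $\hat W$ is unique on $\Omega_n$, it sends $R$ to $\Pi R$. The rows of $R$ are therefore identically distributed, and

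$$\mathbb E\min(1,n\|R_i\|^2)=\mathbb E\,\frac1n\sum_{j=1}^n\min(1,n\|R_j\|^2)\le\mathbb E\min(1,\|R\|_F^2)\to0.$$

Hence $n^{1/2}R_i=o_{\mathbb P}(1)$ for each fixed $i$.

**The limit.** On the event $\Omega_n\cap\{\|H\|\le1/2\}$, whose probability tends to one, take $Q_n$ and $T$ from Lemma 2. Elsewhere set $Q_n=T=I$. On this event, row $i$ of the identity in Lemma 2 reads

$$n^{1/2}(Q_n\hat X_i-X_i)=n^{1/2}(T-I)^\top X_i+T^\top\{(nG)^\top\xi_i-n^{1/2}R_i\}.$$

By (5), $n^{1/2}\|T-I\|=o_{\mathbb P}(1)$, and so

$$n^{1/2}(Q_n\hat X_i-X_i)=J\Delta^{-1}\xi_i+o_{\mathbb P}(1),\qquad i\le m. \tag{6}$$

Each possible value of $(z_1,\dots,z_m)$ has a positive probability that does not depend on $n$, so (6) also holds conditionally. The theorem follows from (4), (6) and Slutsky's theorem. ∎

### 6.5 Proof of Corollary 1

*Proof.* Up to and including (6), the finiteness of $K$ was used only to bound the latent positions and the variances. Hence (6) holds unconditionally, and (4) holds for each value of $(z_1,\dots,z_m)$. Let $f$ be bounded and Lipschitz. By (6), its value at the $m$ scaled errors differs from $f(J\Delta^{-1}\xi_1,\dots,J\Delta^{-1}\xi_m)$ by a term that tends to zero in $L^1$. The same is then true of the difference between their conditional expectations, and (4) identifies the limit. ∎
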